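# The Asymptotic Price of Adaptive Design in Gaussian Instrumental Variable Models with Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable study can buy complete samples or, at a fraction $r$ of the price, partial samples without the outcome. With a fixed number of instruments, the best mix can be learned at no first-order cost. We show that this fails with many instruments, and we determine the loss. We work in the Gaussian model with orthonormal instruments and known reduced-form covariance. The target standard error $\varepsilon$ tends to zero, and the number of instruments may grow somewhat faster than any power of $1/\varepsilon$. The benchmark is an oracle that is tuned to the true parameters but does not know which instrument carries which coefficient. Matching its accuracy takes $2-r$ times its budget in the worst case. This holds for a hard budget and, if confounding may be arbitrarily strong, for the expected cost. The factor is attained by measuring the outcome on a fixed fraction $r$ of the units. If confounding vanishes and outcomes can be added to earlier units, the sharp factor for the expected cost is $e/(e-1+r)$. Our procedures assume nothing about the shape of the first stage.

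**Keywords:** Causal Effect Estimation · Adaptive Experimental Design · Many Instruments · Competitive Analysis

## 1 Introduction

Outcomes are often the expensive part of a causal study. In an instrumental variable (IV) model with instruments $X_1$, treatment $X_2$ and outcome $X_3$, it can therefore pay to record only $X_{12}$ on some units. Mareis [15] optimizes this choice for one instrument and a ratio estimator, using parameters estimated from an initial dataset. Mareis and Drton [16] treat front-door models in the same spirit. Such plans assume that the data already collected reveal what further data are worth. For a fixed distribution this is justified. Gupta, Lipton and Childers [9, 10] give online rules that asymptotically match the oracle allocation over data sources, in line with results on fixed-width intervals [6] and two-stage experiments [11].

With many instruments, partial samples also serve to find the relevant combination of instruments [3, 5, 17]. Their value then depends on a learning curve, and only the beginning of this curve has been seen when the budget is allocated. We determine the worst-case cost of this ignorance in the Gaussian model and asymptotic regime of Section 2. Let $r$ be the price of a partial sample divided by that of a complete one. The smallest achievable ratios to the oracle's budget are as follows.

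| Task | Confounding | Ratio | Attained by |
|---|---|---|---|
| Hard budget | vanishing or arbitrary | $2-r$ | outcomes on a fraction $r$ of the units |
| Fixed precision, expected cost | arbitrary | $2-r$ | the same, with sequential stopping |
| Fixed precision, expected cost | vanishing | $e/(e-1+r)$ | following up earlier units at a random time |

Each lower bound covers all sequential designs and all estimators. In the first two rows, no rule that learns the mix of samples has a better worst case than a mix computed from the prices alone. Each upper bound is attained by one procedure, uniformly over first stages of every shape.

The constant in the last row is known from rent-or-buy problems. The ratio $e/(e-1)$ is due to Karlin et al. [12], it extends to time-varying purchase prices [4], and $e/(e-1+r)$ arises in a two-option variant [14]. Our contribution is to show that the statistical design problem has exactly these values. This requires a data-driven procedure that loses nothing against the oracle except foresight, and first stages for which no procedure can have foresight.

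Several tools are borrowed. We use sample splitting [1], the rotation of Kleibergen [13] and Moreira [18], and added noise to protect inference from adaptive decisions [7]. The comparison with an oracle that knows the parameter up to permutation comes from compound decision theory [8]. We handle it by Gaussian rounding [20] and the observation of [19] that symmetric rules treat equal observations equally.

Section 2 introduces the model, and Section 3 computes the oracle's budget. Section 4 treats hard budgets and Section 5 a fixed precision. All proofs are in Appendix A.

## 2 Setup

Consider the structural equations $X_2=\pi^\top X_1+e_2$ and $X_3=\lambda_{23}X_2+e_3$ with $p$ instruments. The errors are Gaussian, independent of $X_1$, and have correlation $\rho$. As in [18], we treat the covariance of $X_{23}$ given $X_1$ as known. We scale $\mathrm{Var}(e_2)=1$ and put $\beta=\mathrm{Cov}(X_2,X_3\mid X_1)$ and $\tau^2=\mathrm{Var}(X_3\mid X_{12})$.

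Given $X_1$, the variable $X_3'=(X_3-\beta X_2)/\tau$ is independent of $X_2$. It has variance one and mean $\theta\pi^\top X_1$, where

$$\theta=\frac{\lambda_{23}-\beta}{\tau}=-\frac{\rho}{\sqrt{1-\rho^2}}.$$

Estimating $\lambda_{23}$ is thus equivalent to estimating $\theta$, and $|\theta|$ measures the confounding. Suppose the instruments in each batch have Gram matrix equal to the batch size times the identity. With real-valued sample sizes, the running sums of $X_1X_2$ and $X_1X_3'$ give the following model.

**Model 1.** The unknown instance is $(\pi,\theta)\in\mathbb R^p\times\mathbb R$. For independent standard Brownian motions $B_2,B_3$ in $\mathbb R^p$, let

$$W_2(N)=N\pi+B_2(N),\qquad W_3(n)=n\theta\pi+B_3(n).$$

A *design* $d=(N,n)$ with $0\le n\le N$ reveals $W_2$ on $[0,N]$ and $W_3$ on $[0,n]$. It represents $n$ complete and $N-n$ partial samples. It costs $c(d)=rN+(1-r)n$, where $r\in(0,1)$ is fixed.

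A *procedure* requests a coordinatewise nondecreasing sequence of designs, each based on the data so far and on auxiliary randomness. It then stops, returns an estimate $\hat\theta$, and pays for its last design. A run that never stops has infinite error and cost. Raising $n$ alone means that outcomes are added to earlier units. Among our upper bounds, only Theorem 4(a) uses this option.

Procedures are indexed by a precision $\varepsilon\to0$. Fix $L=L(\varepsilon)$ with $L/\log(1/\varepsilon)\to\infty$ and $L=\varepsilon^{-o(1)}$, for example $L=\log^2(1/\varepsilon)$. Put $\eta=1/L$. The admissible instances are

$$\mathcal I=\{(\pi,\theta):\ p\le e^L,\quad e^{-L}\le\|\pi\|\le e^L,\quad |\theta|\le L\}.$$

A procedure has *standard error $\sigma$* on a set of instances if, for every fixed $t>0$,

$$\limsup_{\varepsilon\to0}\ \sup\ \mathbb P\big(|\hat\theta-\theta|>t\sigma\big)\le2\Phi(-t),$$

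where the supremum is over that set and $\Phi$ is the standard normal distribution function. The usual confidence intervals then have asymptotic coverage at every level. We allow $\sigma$ to depend on the instance. A procedure is *valid* if it has standard error $\varepsilon$ on $\mathcal I$.

## 3 Instrument Data with Known Effect Sizes

For $\xi\sim N(0,I_p)$ and $w=\pi+\xi/\sqrt s$, define the *learning curve*

$$q(s)=\max_{h:\mathbb R\to\mathbb R}\ \sum_{j=1}^p\mathbb E\big[2h(w_j)\pi_j-h(w_j)^2\big].\tag{1}$$

This is $\|\pi\|^2$ minus the risk of the best coordinatewise estimator of $\pi$. It is nondecreasing in $s$ and does not depend on the order of the coefficients. For a design $d$, put $s=N+\theta^2n$ and

$$V(d)=\frac{1/n+\theta^2/N}{q(s)},\qquad b^*(\pi,\theta)=\inf\{c(d):V(d)\le\varepsilon^2\}.\tag{2}$$

Restricting (1) to linear $h$ gives a variance of the form found by Bekker [3]. The unrestricted maximizer is a posterior mean, which Zhao et al. [21] use as a weight in Mendelian randomization. The next two results justify $V$ and $b^*$ as benchmarks.

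**Lemma 1.** *In Model 1, for every design $d$ with $N\le e^{8L}$, there is an estimator that uses no knowledge of $(\pi,\theta)$ and has standard error $\sigma=V((1-5\eta)d)^{1/2}$ on the instances in $\mathcal I$ with $\sigma\le2\varepsilon$. This holds uniformly in $d$, and also if the bounds on $\|\pi\|$ and $|\theta|$ are relaxed by a factor of two.*

The oracle is tuned to an instance $(\pi,\theta)$ and only has to work nearby. Let $\mathcal N(\pi,\theta)$ consist of all $(\nu\pi',\theta')$ such that $\pi'$ is a rearrangement of $\pi$, $|\nu-1|\le\sqrt\varepsilon$ and $|\theta'-\theta|\le\sqrt\varepsilon$.

**Theorem 1 (Oracle Budget).** *In Model 1, let $(\pi,\theta)\in\mathcal I$ depend on $\varepsilon$ in any way.*

*(a) There is a single design of cost $(1+o(1))b^*$ with an estimator that has standard error $\varepsilon$ on $\mathcal N(\pi,\theta)$.*

*(b) Let a procedure have standard error $\varepsilon$ on $\mathcal N(\pi,\theta)$. Run it at $(\pi,\theta)$ with the coefficients in uniformly random order. Then $\mathbb P(\mathrm{cost}\le(1-\gamma)b^*)\to0$ for every $\gamma>0$.*

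If $q$ is constant, as it is to first order for one instrument, then (2) requests partial samples exactly when $\rho^2>r$. The criterion in [15] is different and concerns a particular ratio estimator. With many instruments, $q$ can stay flat for a long time and then rise abruptly. Partial samples can then be valuable even without confounding.

## 4 Spending a Fixed Budget

The analogue of the optimization problem in [15] is to reach the variance

$$V^*(b)=\inf\{V(d):c(d)\le b\}.$$

We ask how much budget this takes when the instance is unknown.

**Theorem 2 (Hard Budget).** *Consider Model 1.*

*(a) For every $b\le e^{5L}$, there is a single design with $n=rN$ and cost $(2-r+o(1))b$ whose estimator has standard error $V^*(b)^{1/2}$ on all instances in $\mathcal I$ with $V^*(b)\le\varepsilon^2$.*

*(b) For every $\kappa<2-r$, there are budgets $b$ of order $\varepsilon^{-2}$ such that no procedure that always pays at most $\kappa b$ has this property. This remains true if only instances with $|\theta|\le\sqrt\varepsilon$ are considered.*

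The design in (a) contains every design that the oracle can afford. Part (b) says that no initial dataset and no sequential rule improves on this precaution in the worst case.

## 5 Sample Size Calculation at a Fixed Precision

Now the precision is prescribed and the cost is random. The *price* of a procedure on a set of instances is

$$\limsup_{\varepsilon\to0}\ \sup\ \frac{\mathbb E[\mathrm{cost}]}{b^*(\pi,\theta)}.$$

Both of our procedures pass through the designs $d_k=(N_k,fN_k)$ with $N_k=e^{-3L}(1+\eta)^k$, for $k\ge0$ and $N_k\le e^{7L}$. The fraction $f$ is either $r$ or $\eta$. Write $s_k=(1+\theta^2f)N_k$. We call an event *overwhelming* if its complement has probability $O(e^{-CL})$ for every constant $C$.

**Lemma 2 (Monitoring).** *From the data at $d_k$ one can compute a report, either void or a pair $(\theta_k,Q_k)$ with $Q_k>0$, such that the following holds for all $k$ on an overwhelming event, uniformly on $\mathcal I$.*

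*(R1) If report $k$ is not void, then $|\theta_k-\theta|\le2\eta$ and $Q_k\le e^{O(\eta)}q(s_k)$.*

*(R2) If $s_k\,q((1-5\eta)s_k)\ge\varepsilon^{-2}$, then report $k$ is not void and $Q_k\ge e^{-O(\eta)}q((1-5\eta)s_k)$.*

*Moreover, the reports can be coupled to agree, with probability $1-o(1)$, with ideal reports that are independent of $(W_2,W_3)$ and always satisfy (R1) and (R2).*

We say that report $j$ *certifies* $(N,n)$ if it is not void and $1/n+\theta_j^2/N\le\varepsilon^2Q_j$. Each procedure selects a design $d\ge d_j$ certified by some report $j$. It then requests $d/(1-5\eta)$ and returns the estimator of Lemma 1, computed with fresh auxiliary randomness. If it runs out of steps, it returns $0$.

The *fixed-fraction procedure* takes $f=r$ and selects the first $d_k$ that is certified by its own report.

**Theorem 3 (Arbitrary Confounding).** *Consider Model 1.*

*(a) The fixed-fraction procedure is valid and has price at most $2-r$ on $\mathcal I$.*

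*(b) Every valid procedure has price at least $2-r$ on $\mathcal I$.*

The lower bound uses strong confounding, under which outcomes reveal the first stage faster than treatments do. When confounding is moderate, it is better to postpone the outcomes.

The *follow-up procedure* takes $f=\eta$. At step $k$, let $\bar n_k$ be the smallest $n\le N_k$ such that some report so far certifies $(N_k,n)$, with $\bar n_k=\infty$ if there is none. Put $x_k=rN_k$ and $y_k=(1-r)\bar n_k$. These are essentially the amount spent and the cost of finishing now. At the start, draw $U\in[0,1]$ with distribution function

$$F(u)=\frac{e^u-1+r}{e-1+r},\qquad 0\le u\le1.$$

Select $(N_k,\max\{\bar n_k,\eta N_k\})$ at the first $k$ with

$$\sum_{j\le k}\frac{x_{j+1}-x_j}{y_j}>U.\tag{3}$$

**Theorem 4 (Weak Confounding).** *Consider Model 1, and let $\kappa_r=e/(e-1+r)$.*

*(a) The follow-up procedure is valid and, uniformly on $\mathcal I$,*

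$$\mathbb E[\mathrm{cost}]\le(1+o(1))\,\kappa_r\,(1+r\theta^2)\,b^*(\pi,\theta).$$

*(b) Let a procedure have standard error $\varepsilon$ on the instances in $\mathcal I$ with $|\theta|\le\sqrt\varepsilon$. Then its price on the instances with $\theta=0$ is at least $\kappa_r$.*

The best price is therefore exactly $\kappa_r$ under any bound on $|\theta|$ that tends to zero. All three lower bounds use sparse first stages with at most two distinct nonzero coefficients. To come within any fixed distance of the constants, they need only polynomially many instruments in $1/\varepsilon$.

**Example 1.** The intensive care application in [15] assumes $r=1/7$. With these prices and many instruments, the two constants are $2-r\approx1.86$ and $\kappa_r\approx1.46$. The bound in Theorem 4(a) is the smaller one for $|\rho|\le0.8$. For the price ratio $r=0.3$ of the driving application, the constants are $1.70$ and $1.35$, and the bound in Theorem 4(a) is smaller for $|\rho|\le0.68$.

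## 6 Conclusion

With many instruments, the value of further partial samples cannot always be estimated before they are bought. In Model 1, this costs a worst-case factor of $2-r$ in budget. For the expected cost under vanishing confounding, randomized follow-up lowers the factor to $e/(e-1+r)$.

The results are first-order asymptotics, and we have not tuned the procedures for moderate sample sizes. They do not cover correlated instruments or an unknown reduced-form covariance. Under a fixed bound $|\theta|\le\bar\theta$, the best price lies between $\kappa_r$ and $\min\{2-r,\ \kappa_r(1+r\bar\theta^2)\}$. Its exact value is open.

## Appendix A: Proofs and Derivations

Throughout, $\varepsilon$ is small and constants may depend on $r$. Every fixed power of $L$ is $\varepsilon^{-o(1)}$, and every fixed power of $1/\varepsilon$ is at most $e^L$. We use the following facts.

- Randomizing $h$ cannot increase (1), by concavity. Since noise can be added to $w$, the function $q$ is nondecreasing. Hence $V$ is nonincreasing in $N$ and in $n$.
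- The learning curve of $\nu\pi$ is $\nu^2q(\nu^2s)$.
- Since $n\le N$, both $\log s$ and $\log(1/n+\theta^2/N)$ are $1$-Lipschitz in $\theta$.
- We have $V(d)=s/(nNq(s))$, so

$$V(d)\le\sigma^2\quad\Longrightarrow\quad s\,q(s)\ge\frac{s^2}{nN\sigma^2}\ge\sigma^{-2}.\tag{4}$$

- Linear $h$ gives the lower bound in $s\|\pi\|^4/(p+s\|\pi\|^2)\le q(s)\le\|\pi\|^2$. Thus $N=n=e^{5L}$ has $V\le\varepsilon^2$, and every design with $V\le\varepsilon^2$ has $c(d)\ge n\ge e^{-2L}$. Therefore $e^{-2L}\le b^*\le e^{5L}$ on $\mathcal I$.

### Learning the Instrument by Rounding

The *rounding* of $w\in\mathbb R^p$ is the random vector $a$ with independent entries in $L^{-2}\mathbb Z$ and

$$\mathbb P(a_j=z\mid w)\ \propto\ \exp\big(-(z-w_j)^2/(2\eta)\big).$$

Let $P_a$ be the orthogonal projection onto the vectors that are constant on each set $\{j:a_j=z\}$. When $a$ is the rounding of $v+\xi$ with $\xi\sim N(0,I_p)$, put

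$$J(v)=\max_h\sum_j\mathbb E\big[2h(a_j)v_j-h(a_j)^2\big].$$

The maximizer is a weighted average of the $v_j$, so it is bounded by $\|v\|$.

**Lemma 3.** *Let $p\le e^L$ and $\|v\|\le e^{O(L)}$, and let $a$ be the rounding of $v+\xi$.*

*(i) For an independent $\xi'\sim N(0,I_p)$, the density of $a+\sqrt\eta\,\xi'$ is $1+O(e^{-L^3})$ times that of $N(v,(1+2\eta)I_p)$.*

*(ii) If $v=\pm\sqrt s\,\pi$, then $s\,q(s/(1+2\eta))-1\le J(v)\le s\,q(s)$.*

*(iii) On an overwhelming event,*

$$\Big|\|P_av\|-\sqrt{J(v)}\Big|+\sqrt{\operatorname{rank}P_a}\le\varepsilon^{1/6}\Big(\sqrt{J(v)}+\varepsilon^{-1/2}\Big).$$

*Proof.* (i) Let $\varphi_t$ be the $N(0,t)$ density. For $t\ge\eta/2$, Poisson summation gives $L^{-2}\sum_z\varphi_t(z-x)=1+O(e^{-9L^3})$ uniformly in $x$. Apply this to the normalizing constant of the rounding and to the sum over $z$ of

$$\varphi_\eta(z-w)\,\varphi_\eta(x-z)=\varphi_{2\eta}(x-w)\,\varphi_{\eta/2}\big(z-\tfrac{w+x}2\big).$$

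Then multiply over the $p$ coordinates and integrate over $w=v+\xi$.

(ii) The upper bound holds because $a_j$ is a randomization of $v_j+\xi_j$. For the lower bound, apply the optimal rule for noise variance $1+2\eta$ to $a_j+\sqrt\eta\,\xi_j'$. By (i), its value changes by $O(p\|v\|^2e^{-L^3})=o(1)$.

(iii) The event $\max_j|a_j-v_j|\le L$ is overwhelming. Conditioning on it keeps the $a_j$ independent and changes $J$ by $o(1)$, so we assume that it always holds. Let $K_z=\sum_j1\{a_j=z\}$ and $R_z=\sum_jv_j1\{a_j=z\}$, with means $\bar K_z$ and $\bar R_z$. With $0/0=0$,

$$\|P_av\|^2=\sum_zR_z^2/K_z,\qquad J=\sum_z\bar R_z^2/\bar K_z.$$

Put $T=\varepsilon^{-1/5}$. There are $O(TL^2)$ lattice points with $|z|\le T$, and only coordinates with $|v_j|\le2T$ reach them. By Bernstein's inequality, on an overwhelming event all these points satisfy

$$|K_z-\bar K_z|\le L\bar K_z^{1/2}+L^2,\qquad |R_z-\bar R_z|\le2T\big(L\bar K_z^{1/2}+L^2\big).$$

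It follows that $|R_zK_z^{-1/2}-\bar R_z\bar K_z^{-1/2}|=O(TL)$. Indeed, if $\bar K_z\le16L^2$, both terms are $O(TL)$. Otherwise $K_z\ge\bar K_z/2$, and we use the two bounds together with $|\bar R_z|\le2T\bar K_z$. The square roots of the two sums over $|z|\le T$ therefore differ by $O(T^{3/2}L^2)$.

If $a_j=z$ with $|z|>T$, then $v_j=z(1+O(L/T))$. Up to factors $1+O(L/T)$, the two sums over $|z|>T$ thus equal $Y=\sum_jv_j^21\{|a_j|>T\}$ and $\mathbb EY$. The terms of $Y$ with $|v_j|>2T$ are constant, and the others are at most $4T^2$. Bernstein's inequality gives $|\sqrt Y-\sqrt{\mathbb EY}|=O(TL)$ on an overwhelming event. Altogether,

$$\big|\|P_av\|-\sqrt J\big|=O\big(L\sqrt J/T+T^{3/2}L^2\big),\qquad \operatorname{rank}P_a\le O(TL^2)+4Y/T^2.$$

The claim follows because $1/5>1/6$ and $3/10<1/3$. ∎

### Statistics for a Single Design

Let $u(\alpha)=(\cos\alpha,\sin\alpha)^\top$ and $u'(\alpha)=(-\sin\alpha,\cos\alpha)^\top$. At a design with $n>0$, the $p\times2$ matrix

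$$Z=\big(W_2(N)/\sqrt N,\ W_3(n)/\sqrt n\big)=v\,u(\omega)^\top+\Xi$$

is sufficient. Here $v=\sqrt s\,\pi$, $\omega=\arctan(\theta\sqrt{n/N})$, and $\Xi$ has independent standard normal entries. For $|\theta|\le2L$ we have $\cos\omega\ge1/(3L)$.

Combining $Z$ orthogonally with two simulated noise matrices gives independent matrices $Z_1,Z_2,Z_3$ with standard normal noise. Their means are $\sqrt{1-2\eta}$, $\sqrt\eta$ and $\sqrt\eta$ times $v\,u(\omega)^\top$.

Take the grid $(\alpha_0+\eta\mathbb Z)\cap[-2,2]$, with $\alpha_0$ uniform on $[0,\eta]$. For a grid point $\alpha$, the vector $Z_1u(\alpha)$ has mean $v_\alpha=\sqrt{1-2\eta}\cos(\omega-\alpha)\,v$. Let $P_\alpha$ be the projection defined by its rounding. Put $J_\alpha=J(v_\alpha)$ and

$$M_\alpha=P_\alpha Z_2/\sqrt\eta=P_\alpha v\,u(\omega)^\top+E_\alpha.$$

Gaussian concentration and Lemma 3(iii) show that, on an overwhelming event and for all $\alpha$,

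$$\|E_\alpha\|_F\le\big(\sqrt{2\operatorname{rank}P_\alpha}+L\big)/\sqrt\eta\le\varepsilon^{1/7}\big(\sqrt{J_\alpha}+\varepsilon^{-1/2}\big).\tag{5}$$

Define the statistic $G=\max_\alpha\|M_\alpha u(\alpha)\|$ and its target $H=\max_\alpha\sqrt{J_\alpha/(1-2\eta)}$. On the same event,

$$|G-H|\le2\varepsilon^{1/7}\big(H+\varepsilon^{-1/2}\big).\tag{6}$$

Let $\alpha^\circ$ be the grid point nearest to $\omega$. Lemma 3(ii) gives

$$(1-3\eta)\,s\,q((1-5\eta)s)-1\le J_{\alpha^\circ}\le H^2\le s\,q(s).\tag{7}$$

Finally, take the $\alpha$ that attains $G$. Let $\tan\tilde\omega$ be the slope in the regression, without intercept, of the second column of $M_\alpha$ on the first. If $H\ge\varepsilon^{-1/2}$, then (5) and (6) give $\|P_\alpha v\|\ge H/2$ and $\|E_\alpha\|_F\le4\varepsilon^{1/7}\|P_\alpha v\|$. Since $\cos\omega\ge1/(3L)$, it follows that

$$|\tan\tilde\omega-\tan\omega|=O(L^2\varepsilon^{1/7}).\tag{8}$$

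### Proof of Lemma 1

Let $\alpha$ be the grid point nearest to $\tilde\omega$, and let $g$ be the unit vector in the direction of $M_\alpha u(\alpha)$. Define

$$A_1=\frac{\langle g,Z_3u(\alpha)\rangle}{\sqrt\eta},\qquad A_2=\frac{\langle g,Z_1u'(\alpha)\rangle}{\sqrt{1-2\eta}}.$$

The estimator is $\hat\theta=\sqrt{N/n}\,\tan\hat\omega$, where $\hat\omega=\alpha+\arctan(A_2/A_1)$.

By (4) and (7),

$$\sqrt{J_{\alpha^\circ}}\ge(1-o(1))\frac{s}{\sigma\sqrt{nN}}\ge\frac1{3\varepsilon}.$$

So (8) applies. Since the offset of the grid is uniform, $\alpha=\alpha^\circ$ with probability $1-o(1)$. It suffices to analyze the estimator computed at $\alpha^\circ$. By (5) and Lemma 3(iii), the number $m=\langle g,v\rangle=\langle g,P_{\alpha^\circ}v\rangle$ is then at least $(1-o(1))\sqrt{J_{\alpha^\circ}}$ on an overwhelming event.

Given the offset, $g$ depends only on $Z_1u(\alpha^\circ)$, its rounding and $Z_2$. It is thus independent of $Z_1u'(\alpha^\circ)$ and $Z_3$. With $\delta=\omega-\alpha^\circ$,

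$$A_1=m\cos\delta+\zeta_1/\sqrt\eta,\qquad A_2=m\sin\delta+\zeta_2/\sqrt{1-2\eta},$$

where $\zeta_1,\zeta_2$ are independent standard normal variables. Since $|\delta|\le\eta/2$, rotating $(A_1,A_2)$ by $-\delta$ gives $(m+O_P(\sqrt L),\ \zeta_2+o_P(1))$. Hence $m(\hat\omega-\omega)=\zeta_2+o_P(1)$. Finally, $\cos^2\omega=N/s$ and $\cos\hat\omega/\cos\omega=1+o_P(1)$, so

$$|\hat\theta-\theta|=(1+o_P(1))\frac{s}{\sqrt{nN}}\,|\hat\omega-\omega|\le\sigma\big(|\zeta_2|+o_P(1)\big).$$

All bounds are uniform in the design and the instance. ∎

### Proof of Theorem 1

(a) Choose $d$ with $V(d)\le\varepsilon^2$ and $c(d)\le(1+\eta)b^*$. Since $\sqrt\varepsilon=o(\eta)$, the design $(1+\eta)d$ has $V\le\varepsilon^2$ throughout $\mathcal N(\pi,\theta)$. Apply Lemma 1 to $(1+\eta)d/(1-5\eta)$.

(b) *Step 1: a power bound.* Fix a design with $N\le e^{O(L)}$, and fix $v=\sqrt s\,\pi$. Let $\psi(Z)\in[0,1]$ be invariant under permutations of the rows. Let $\Psi(\alpha)$ be its expectation when $Z$ has mean $v\,u(\alpha)^\top$. The function $\mathcal U=\varphi_1\circ\Phi^{-1}$ is concave and $\frac12$-Hölder on $[0,1]$. We claim that

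$$|\Psi'(\alpha)|\le D\,\mathcal U(\Psi(\alpha))+o(1),\qquad D=(1+o(1))\sqrt{s\,q((1+2\eta)s)}+\varepsilon^{-1/3}.\tag{9}$$

Write $Z=w\,u(\alpha)^\top+\zeta\,u'(\alpha)^\top$, where $w\sim N(v,I_p)$ and $\zeta\sim N(0,I_p)$ are independent. Differentiating the density gives $\Psi'(\alpha)=\mathbb E[\psi\langle\zeta,v\rangle]$.

Let $a$ be the rounding of $\sqrt{1+2\eta}\,v+\xi$, and replace $w$ by $(a+\sqrt\eta\,\xi')/\sqrt{1+2\eta}$. By Lemma 3(i), this changes $\mathbb E\psi$ and $\mathbb E[\psi\langle\zeta,v\rangle]$ by at most $e^{O(L)-L^3}$.

The map $a\mapsto\mathbb E[\psi\zeta\mid a]$ commutes with permutations. Its entries $i$ and $j$ therefore agree whenever $a_i=a_j$. Moreover, the Neyman–Pearson lemma bounds its inner product with any unit vector by $\mathcal U(\mathbb E[\psi\mid a])$. Thus

$$\big|\langle\mathbb E[\psi\zeta\mid a],v\rangle\big|\le\mathcal U\big(\mathbb E[\psi\mid a]\big)\,\|P_av\|.$$

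By Lemma 3(ii) and (iii), $\|P_av\|\le D$ on an overwhelming event, and always $\|P_av\|\le e^{O(L)}$. Taking expectations and using Jensen's inequality proves (9).

*Step 2: reduction to one design.* Suppose that $\mathbb P(\mathrm{cost}\le(1-\gamma)b^*)$ stays bounded away from zero along a subsequence. On this event, round both coordinates of the last design up to positive multiples of $\gamma b^*/2$. The number of possible results is bounded, and each costs at most $(1-\gamma/2)b^*$. Hence one such design $d$ contains all requests with probability at least a constant $c_0>0$.

Choose $t_0$ with $2\Phi(-t_0)<c_0/4$. Consider the event that $d$ contains all requests and $\hat\theta\le\theta+t_0\varepsilon$. By sufficiency, it defines a randomized test based on $Z$. Averaging over the order of the instruments makes this test invariant, and $\Psi(\omega)\ge c_0/2$.

*Step 3: contradiction.* Put $\Gamma=1+\gamma/2$. Since $c(\Gamma d)<b^*$, we have $V(\Gamma d)>\varepsilon^2$, that is, $q(\Gamma s)<s/(\Gamma nN\varepsilon^2)$. Hence

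$$D\le(1+o(1))\frac{s}{\varepsilon\sqrt{\Gamma nN}}.$$

Fix $t>t_0$ and move $\theta$ to $\theta+t\varepsilon$, keeping $v$ fixed. This rescales $\pi$ by $1+O(t\varepsilon)$, so the new instance lies in $\mathcal N(\pi,\theta)$. Its angle $\omega_t$ satisfies $\omega_t-\omega=(1+o(1))\,t\varepsilon\sqrt{nN}/s$.

While $\Psi$ stays in a compact subset of $(0,1)$, inequality (9) bounds the derivative of $\Phi^{-1}\circ\Psi$ by $D+o(1)$. Therefore

$$\Psi(\omega_t)\ge\Phi\big(\Phi^{-1}(c_0/2)-t/\sqrt\Gamma\big)-o(1).$$

The assumed standard error gives $\Psi(\omega_t)\le2\Phi(t_0-t)+o(1)$. Since $\Gamma>1$, the two bounds conflict for large $t$. ∎

### Proof of Lemma 2

Form $G_k$, $H_k$ and $\tilde\omega_k$ at each design $d_k$. With independent $U_k,U_k'$ uniform on $[-\eta,\eta]$, put

$$g_k=\log\max\{G_k,\varepsilon^{-1/2}\}+U_k,\qquad\theta_k=f^{-1/2}\tan\tilde\omega_k+U_k'.$$

The report is void if $e^{g_k}<1/(4\varepsilon)$. Otherwise it consists of $\theta_k$ and

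$$Q_k=\frac{e^{2g_k}}{(1+\theta_k^2f)N_k}.$$

The ideal report is defined in the same way, with $H_k$ in place of $G_k$ and $\theta$ in place of $f^{-1/2}\tan\tilde\omega_k$. It does not depend on $(W_2,W_3)$.

Work on the overwhelming event of (5), (6) and (8). If $H_k<\varepsilon^{-1/2}$, both reports are void. Otherwise, before the uniform variables are added, the actual and ideal statistics differ by at most $\varepsilon^{1/8}$. Every report that is not void thus has $|\theta_k-\theta|\le2\eta$ and $Q_k=e^{O(\eta)}H_k^2/s_k$. Now (7) gives (R1) and (R2) for both kinds of report.

Condition on everything except the $U_k$ and $U_k'$. At the steps with $H_k\ge\varepsilon^{-1/2}$, the actual and ideal statistics are uniform on two cubes of side $2\eta$. These have $O(L^2)$ dimensions and are shifted by at most $\varepsilon^{1/8}$ in each. The total variation distance is $O(L^3\varepsilon^{1/8})=o(1)$, which gives the coupling. ∎

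### Instruments That Cannot Be Foreseen

In this subsection and in the proofs of Theorems 2(b), 3(b) and 4(b), sample sizes, costs, and the precision $s$ are measured in units of $\varepsilon^{-2}$.

Fix $\gamma\in(0,1/4)$ and put

$$\ell=\lceil\varepsilon^{-3}\rceil,\qquad m=\lceil\ell^{4/\gamma^3}\rceil,\qquad p=1+\ell m.$$

A *plain* first stage has $\pi_1\in\{0,1\}$ and all other coefficients zero. Divide these other coordinates into $\ell$ blocks of size $m$. Let $S$ lie between a positive constant and $O(L^2)$. The first stage *hidden at $S$* keeps $\pi_1$ and places one coefficient $\mu>0$ in each block, where

$$\mu^2=2(1-\gamma)\,\varepsilon^2(\log m)/S.$$

The positions are independent and uniform. Each realization is admissible, and all have the same learning curve.

**Lemma 4.**

*(i) Let $d$ be a design with $N+\theta^2n\le S$. The laws of the data at $d$ under the hidden and the plain first stage have total variation distance $o(1)$.*

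*(ii) Under the hidden first stage, $N+\theta^2n\ge(1+4\gamma)S$ implies $V(d)\le\varepsilon^{5/2}(1/n+\theta^2/N)$. In particular, if $S$ is fixed and $|\theta|\le1$, a design of cost $(1+4\gamma)rS+o(1)$ has $V=o(\varepsilon^2)$.*

*(iii) Under the plain first stage with $\pi_1=1$, the design $N=n=1+\gamma$ has $V\le\varepsilon^2$ for all $|\theta|\le\sqrt\varepsilon$. A procedure with standard error $\varepsilon$ on these instances, when run at $\theta=0$, requests some $n>1-\gamma$ with probability $1-o(1)$.*

*Proof.* (i) Under the plain law, the likelihood ratio of one block is

$$R=\frac1m\sum_{i\le m}\exp(x\xi_i-x^2/2),\qquad x^2\le2(1-\gamma)\log m.$$

For independent centered variables $Y_i$, we have $\mathbb E|\sum Y_i|^{1+\gamma}\le2\sum\mathbb E|Y_i|^{1+\gamma}$ by [2]. Hence

$$\mathbb E|R-1|^{1+\gamma}\le4m^{-\gamma}e^{\gamma(1+\gamma)x^2/2}\le4m^{-\gamma^3}.$$

So $\mathbb E|R-1|\le4\ell^{-2}$. Summing over the $\ell$ independent blocks proves (i).

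(ii) At this precision, each hidden coefficient is at least $\sqrt{2(1+2\gamma)\log m}$ noise standard deviations, while $\log p\le(1+\gamma)\log m$. Let $h=\mu$ above $\sqrt{2\log p}$ standard deviations, and $h=0$ otherwise. Then (1) gives

$$q\ge\mu^2\big((1-o(1))\ell-2\big)\ge\varepsilon^{-1/2}.$$

For the last assertion, take $N=(1+4\gamma)S$ and $n=\varepsilon^{1/4}$.

(iii) The rule $h(w)=1\{w>1/2\}$ gives $q=1-o(1)$ at this design, which proves the first claim.

Suppose the second claim fails. Then for some $t_0$ and $c_0>0$, along a subsequence, the event that the last design has $n\le1-\gamma$ and $\hat\theta\le t_0\varepsilon$ has probability at least $c_0$ at $\theta=0$. Moving to $\theta=t\varepsilon$ changes the relevant data by a Gaussian shift of length $t\sqrt{1-\gamma}$. By the Neyman–Pearson lemma, the event keeps probability at least $\Phi(\Phi^{-1}(c_0)-t\sqrt{1-\gamma})$. For large $t$, this exceeds $2\Phi(t_0-t)$, a contradiction. ∎

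The data at $d$ determine a run up to and including its first request not contained in $d$. Lemma 4(i) therefore applies to every bounded function of this part of the run.

### Proof of Theorem 2

(a) Every design of cost at most $b$ has $N\le b/r$ and $n\le b$. Hence $V(b/r,b)\le V^*(b)$, and the design $(b/r,b)$ costs $(2-r)b$. Apply Lemma 1 to $(b/r,b)/(1-5\eta)$.

(b) We may assume $\kappa\ge1$. Let $b=1+\gamma$ and

$$\bar N=\frac{\kappa b-(1-r)(1-\gamma)}{r}.$$

Since $\kappa<2-r$, we can choose $\gamma$ so small that $(1+\gamma)(1+4\gamma)r\bar N<1$.

Suppose that a procedure has the stated property, and take $\pi_1=1$. Under the plain first stage at $\theta=0$, Lemma 4(iii) and the budget constraint show that it ends with $N\le\bar N$ with probability $1-o(1)$.

Now hide coefficients at $S=(1+\gamma)\bar N$. By Lemma 4(ii), $V^*(b)=o(\varepsilon^2)$ for $\theta\in\{0,\varepsilon\}$. So $\hat\theta-\theta=o_P(\varepsilon)$ in both cases.

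Consider the event that the procedure ends with $N\le\bar N$ and $\hat\theta<\varepsilon/2$. Apply Lemma 4(i) with $d=(\bar N,\bar N)$. Under the plain first stage, the event has probability $1-o(1)$ at $\theta=0$ and probability $o(1)$ at $\theta=\varepsilon$. But these two laws of the data at $d$ differ by a Gaussian shift of the fixed length $\bar N^{1/2}$. This is impossible. ∎

### Proof of Theorem 3

(a) *Cost.* Choose $d^*=(N^*,n^*)$ with $V(d^*)\le\varepsilon^2$ and $c(d^*)\le(1+\eta)b^*$. Put $s^*=N^*+\theta^2n^*$. By (4), (R1) and (R2), there is $\Lambda=1+O(\eta)$ such that

$$s_k\ge\Lambda s^*\quad\Longrightarrow\quad\text{report }k\text{ certifies every design }d\ge\Lambda d^*.\tag{10}$$

Take the first $k$ with $rN_k\ge\Lambda c(d^*)$. It lies strictly inside the range of steps, by the bounds on $b^*$. Since $rN^*\le c(d^*)$ and $n^*\le c(d^*)$, we have $d_k\ge\Lambda d^*$. The procedure therefore selects a design by step $k$. It pays at most

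$$\frac{(2-r)\,rN_k}{1-5\eta}\le(2-r+O(\eta))\,b^*.$$

Outside the overwhelming event of Lemma 2, the cost is at most $2e^{7L}$. This contributes $o(b^*)$ to the expectation.

*Validity.* By the coupling in Lemma 2, we may use the ideal reports. The procedure then always selects a design $d$, and $d$ is independent of $(W_2,W_3)$. For some $j$, we have $d\ge d_j$ and report $j$ certifies $d$. So (R1) gives $V(d)\le e^{O(\eta)}\varepsilon^2$. Apply Lemma 1 conditionally on $d$.

(b) Let a valid procedure have price $\kappa<\infty$, and put $\kappa'=(1+\gamma)(1+4\gamma)\kappa$. We run it on the plain first stage with $\pi_1=0$, where the law of the data does not depend on $\theta$. For $a>0$, define two random variables:

- $y(a)$ is the value of $n$ at the first request with $rN>a$;
- $x(a)$ is the value of $rN$ at the first request with $n>a$.

Each is $\infty$ if there is no such request. Fix $a$ and a constant $A>1$. We compare the run with two hidden first stages.

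First take $d=(a/r,a/r)$, $S=(1+\gamma)a/r$ and $\theta\in\{0,\sqrt\varepsilon\}$. Under the hidden first stage, a valid procedure distinguishes these two values of $\theta$ with probability $1-o(1)$. By Lemma 4(i), both laws of the data at $d$ are within $o(1)$ of the plain law. Hence the plain run leaves $d$ with probability $1-o(1)$.

The request that leaves $d$ costs at least $a+(1-r)y(a)$. Under the hidden first stage with $\theta=0$, the expected cost is at most $\kappa'a+o(1)$ by Lemma 4(ii). Truncating the cost at $A+a$ and using Lemma 4(i) gives

$$\limsup\ \mathbb E\min\{y(a),A\}\le\frac{\kappa'-1}{1-r}\,a.\tag{11}$$

Next take $d=(L,a)$, $S=(1+\gamma)aL^2/4$ and $\theta\in\{L/2,\ L/2+1\}$. For the same reason, the plain run leaves $d$ with probability $1-o(1)$. The request that leaves $d$ costs either at least $x(a)+(1-r)a$ or at least $rL>A+a$. At $\theta=L/2$, Lemma 4(ii) with $N=n$ gives $b^*\le(1+\gamma)(1+4\gamma)a$. Hence

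$$\limsup\ \mathbb E\min\{x(a),A\}\le(\kappa'-1+r)\,a.\tag{12}$$

The requests are nondecreasing. So for all $a,a'>0$, either $y(a)>a'$ or $x(a')>a$. Integrate this alternative over $[1,A]^2$ with weight $\max\{a,a'\}^{-2}$ to obtain

$$2\log A-2\le\int_1^A\frac{\min\{y(a),A\}+\min\{x(a),A\}}{a^2}\,da.$$

Take expectations, and apply (11), (12) and the reverse Fatou lemma. Dividing by $\log A$ and letting $A\to\infty$ gives

$$2\le\frac{\kappa'-1}{1-r}+\kappa'-1+r.$$

This is equivalent to $\kappa'\ge2-r$. Now let $\gamma\to0$. ∎

### Proof of Theorem 4

(a) Condition on reports that satisfy (R1) and (R2). The variable $U$ is independent of them. Put $y(x)=y_k$ for $x_k\le x<x_{k+1}$. This function is positive and nonincreasing.

Take $d^*$ as in the previous proof, and the first $k$ with $N_k\ge\Lambda s^*$. By (10), $\bar n_k\le\Lambda n^*$. Since $n^*\le c(d^*)$,

$$x_k+y_k\le(1+O(\eta))\big(c(d^*)+r\theta^2n^*\big)\le(1+O(\eta))(1+r\theta^2)\,b^*.\tag{13}$$

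Let $x_-$ be the first point at which $y$ is finite, and put $A(x)=\int_{x_-}^x dz/y(z)$. Define $x_+$ by $A(x_+)=1$. Monotonicity of $y$ gives $x_+\le x_k+y_k$, which lies within the range of steps.

Let $X\in[x_-,x_+]$ solve $A(X)=U$. Rule (3) stops at the step whose interval contains $X$. The cost is therefore at most $(1+O(\eta))(X+y(X))$. We have

$$\mathbb E[X+y(X)]=x_-+F(0)\,y(x_-)+\int_{x_-}^{x_+}\big(1-F(A(x))+F'(A(x))\big)\,dx.$$

The integrand equals $\kappa_r$. The constraint $n\le N$ gives $y(x_-)\le(1-r)x_-/r$, so $F(0)\,y(x_-)\le(\kappa_r-1)x_-$. The expectation is thus at most $\kappa_rx_+$, and (13) gives the bound.

The exceptional event and validity are handled exactly as in the proof of Theorem 3(a).

(b) Let the procedure have price $\kappa<\infty$ at $\theta=0$. Run it on the plain first stage with $\pi_1=1$ and $\theta=0$. By Lemma 4(iii), it requests some $n>1-\gamma$ on an event $E$ of probability $1-o(1)$. Let $X$ be the value of $rN/(1-\gamma)$ at the first such request. Since $n\le N$, we have $X\ge r$.

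Fix $x>0$ and put $S=(1-\gamma)x/r$. Let $C_x$ be the cost of the first request with $N>S$, or the total cost if there is none, truncated at $x+1$. On $E$,

$$C_x\ge(1-\gamma)\big(\min\{X,x\}+(1-r)1\{X\le x\}\big).$$

The plain instance has $b^*\le1+\gamma$. The instance hidden at $S$ has $b^*\le(1+4\gamma)x+o(1)$. By Lemma 4(i) with $d=(S,S)$, the expectations of $C_x$ under the two differ by $o(1)$. Hence

$$\limsup\ \mathbb E\Big[1_E\big(\min\{X,x\}+(1-r)1\{X\le x\}\big)\Big]\le\frac{1+4\gamma}{1-\gamma}\,\kappa\,\min\{x,1\}.\tag{14}$$

Now average over $x=r+(1-r)T$, where $T$ is standard exponential. For every $X\ge r$, put $z=e^{-(X-r)/(1-r)}$. The average of $\min\{X,x\}+(1-r)1\{X\le x\}$ is

$$r+(1-r)(1-z)+(1-r)z=1.$$

The average of $\min\{x,1\}$ is $1-(1-r)/e=1/\kappa_r$. The reverse Fatou lemma, with the integrable bound $x+1$, turns (14) into

$$1\le\frac{1+4\gamma}{1-\gamma}\cdot\frac{\kappa}{\kappa_r}.$$

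Letting $\gamma\to0$ gives $\kappa\ge\kappa_r$. ∎
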